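# Sharp Initial Values for Optimistic Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic Q-learning starts all Q-values at a large number $q$ and always acts greedily. Even-Dar and Mansour proved that a large enough $q$ makes it converge to a near-optimal policy. We determine how large $q$ must be. Scale returns to $[0,1]$ and use the learning rate $1/(n+1)$. The least $q$ that guarantees an $\epsilon$-optimal limit at a given state, with probability $1-\delta$, is then $(1+o(1))\ln(1/\delta)/(8\epsilon)$. This holds regardless of the number of states, the number of actions and the discount factor. For polynomial learning rates and fixed $\delta$, we find the least $\ln q$ up to a constant factor. We also characterize the learning rates for which an initial value, chosen without knowledge of the action gaps, yields an exactly optimal policy.

## 1 Introduction

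An agent in an unknown MDP has to try actions in order to learn their values. Q-learning finds the optimal values if every action is tried infinitely often [12, 13], but it leaves open how to arrange this. The simplest device is to start all estimates at a large value $q$ and act greedily.

Even-Dar and Mansour [6, Theorem 4.6] justified this device. Scale returns to $[0,1]$, let $H=1/(1-\gamma)$, and let $m$ be the number of states. To reach an $\epsilon$-optimal policy with probability $1-\delta$, their theorem takes $q$ of order $H^4/\epsilon^2$ for the learning rate $1/n$. For the rate $n^{-\omega}$ it takes $\ln q$ of order $(H^4/\epsilon^2)^{(1-\omega)/\omega}$. Both bounds have further logarithmic factors that grow with the numbers of states and actions. Exact optimality requires a known lower bound on the action gaps. To our knowledge these are still the best published conditions for this algorithm.

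Later work obtained finite-time guarantees by adding delayed updates [10], exploration bonuses [5, 7] or randomization [9]. Two model-based methods are closer to our subject. Szita and Lőrincz [11] put optimism proportional to $1/\epsilon$ into an initial model. Lee and Oh [8] show that a bonus $c/n$ keeps values nearly optimistic, with an error that does not accumulate over the horizon; this is the nearest precedent for our Theorem 4.4. In both methods the prescribed optimism grows with $m$. For bandits, greedy play has been analyzed through Lundberg's ruin exponent [2, 14], which we also use at individual states.

We improve the theorem of [6] in three ways, each with a matching lower bound.

First, for the rate $1/(n+1)$, the value
$$q=4+\frac{\ln(6/\delta)}{5\epsilon}$$
suffices at any given state of any finite MDP (Theorem 5.3). As $\epsilon,\delta\to0$, the least sufficient value is $(1+o(1))\ln(1/\delta)/(8\epsilon)$ for a given state. For all states simultaneously it is $(1+o(1))\ln(m/\delta)/(8\epsilon)$ (Corollary 6.3).

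Second, we remove $\epsilon$. For a learning rate $\alpha_n$, some $q$ depending only on the rate, $m$ and $\delta$ gives an exactly optimal policy if and only if
$$\sum_n\Big(\alpha_n\Big/\prod_{i\le n}(1-\alpha_i)\Big)^2<\infty$$
(Theorems 4.5 and 6.4). For example, $\alpha_n=1/(4n+1)$ and $q=1+\frac13\sqrt{\ln(m/\delta)}$ suffice.

Third, for the rate $(n+1)^{-\omega}$ and fixed $\delta\le1/2$, the least sufficient $\ln q$ at a given state has order $(h\ln h)^{(1-\omega)/\omega}$, where $h=H/\epsilon^2$ (Theorems 5.4 and 6.5). So $H^4$ improves to $H$, and exponentially large initial values are necessary.

As in [6], the results concern the limiting policy. We do not bound the time needed to reach it.

## 2 The Model

**Definition 2.1** *An MDP consists of a set $S$ of $m$ states, a finite nonempty set of actions at each state, and, for each state-action pair, a joint distribution of a reward $r$ and a next state $s'$.*

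Action sets may thus depend on the state, and rewards may be correlated with transitions. Our lower bounds use both features. Our upper bounds need no connectivity assumption.

The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We scale rewards to $[0,1/H]$, so that returns lie in $[0,1]$. For returns in $[0,V_{max}]$, read $q/V_{max}$ and $\epsilon/V_{max}$ in place of $q$ and $\epsilon$. The expected discounted return of a policy $\pi$ from $s$ is $V^\pi(s)$. We fix a deterministic optimal policy $\pi^*$, with value $V^*$.

We draw the randomness in advance. Each state-action pair has an independent *stack* of i.i.d. samples $(r_i,s_i)$, and its $i$th execution uses the $i$th sample.

Two standard inequalities are used often. *Ville's inequality* says that a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$. *Hoeffding's lemma* says that $Ee^{t(X-EX)}\le e^{t^2/8}$ if $X$ lies in an interval of length 1. We write $x^\pm=\max(\pm x,0)$.

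## 3 Q-Learning

All estimates start at $Q_0(s,a)=q\ge1$. Let $V_t(s)=\max_aQ_t(s,a)$, and let $\pi_t$ be the greedy policy, with ties broken in a fixed order. At time $t$ the agent performs $a=\pi_t(s)$ in its current state $s$. If this is the $n$th execution of $(s,a)$, it sets
$$Q_{t+1}(s,a)=(1-\alpha_n)Q_t(s,a)+\alpha_n y_n,$$
where $y_n=r_n+\gamma V_t(s_n)$ is the *target*. The estimates remain in $[0,q]$.

Throughout, $0<\alpha_n<1$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. The *harmonic* rate is $1/(n+1)$, and the *polynomial* rates are $(n+1)^{-\omega}$ with $1/2<\omega<1$. These are the rates of [6], shifted so that the first update does not erase $q$.

Put $\beta_n=\prod_{i\le n}(1-\alpha_i)$ and $w_n=\alpha_n/\beta_n=1/\beta_n-1/\beta_{n-1}$. For any real $u$, an estimate $Q$ that has been updated $n$ times satisfies
$$Q-u=\beta_n\Big(q-u+\sum_{i\le n}w_i(y_i-u)\Big).\tag{1}$$

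Let $S_\infty$ be the set of states visited infinitely often. The *loss* at $s\in S_\infty$ is
$$\ell(s)=\limsup_t\,\big(V^*(s)-V^{\pi_t}(s)\big).$$
Set $\ell(s)=0$ at other states, and $\ell=\max_s\ell(s)$. There are finitely many greedy policies, so $\ell\le\epsilon$ means that $\pi_t$ is eventually $\epsilon$-optimal on $S_\infty$. The argument of [6] also concerns only these states; nothing can be promised at a state that is never visited.

We begin by identifying the limit. The restriction to pairs executed infinitely often follows [6, Lemma 4.5].

**Lemma 3.1** *With probability 1, for every $s\in S_\infty$ the limit $V_\infty(s)=\lim_tV_t(s)$ exists. For all large $t$, the pair $(s,\pi_t(s))$ is one that is executed infinitely often, and $V^{\pi_t}(s)=V_\infty(s)$.*

**Proof:** Call a set $U$ of pairs *closed* if every possible successor of a pair in $U$ has a pair in $U$. Let $Q_U,V_U$ be the optimal values when only pairs in $U$ are allowed.

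For $(s,a)\in U$, the variables $\xi_i=r_i+\gamma V_U(s_i)-Q_U(s,a)$ are i.i.d., bounded and centered. Hence $\sum\alpha_i\xi_i$ converges almost surely, and Kronecker's lemma gives $\beta_n\sum_{i\le n}w_i\xi_i\to0$. Almost surely this holds for all the finitely many closed sets at once.

Now let $U$ be the set of pairs executed infinitely often. It is almost surely closed. For $s\in S_\infty$, the action $\pi_t(s)$ is the one performed at the next visit to $s$. So for large $t$ we have $(s,\pi_t(s))\in U$, and the maximum defining $V_t(s)$ is attained in $U$.

Let $D=\limsup_t\max_U|Q_t-Q_U|$. Apply (1) with $u=Q_U(s,a)$. If $t_i$ is the time of the $i$th execution, then $y_i-u=\xi_i+\gamma(V_{t_i}(s_i)-V_U(s_i))$. Since $\beta_n\to0$ and $\beta_n\sum_{i\le n}w_i\le1$, we obtain $D\le\gamma D$. Thus $D=0$.

Each pair in $U$ is greedy infinitely often, so $Q_U(s,a)=V_U(s)$ on $U$. Therefore every policy that uses only $U$ on $S_\infty$ has value $V_U$ there. **Q.E.D.**

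## 4 Optimistic Q-Learning

By Lemma 3.1, it suffices to bound $V_t$ from below. For $W:S\to\mathbb R$, let $X_s(W)=r+\gamma W(s')$, where $(r,s')$ is a fresh sample of $(s,\pi^*(s))$. Let $X_{s,i}(W)$ be the same expression for the $i$th sample in that pair's stack. Define
$$T_sW=\inf_{n\ge0}\ \beta_n\Big(q+\sum_{i\le n}w_iX_{s,i}(W)\Big).$$
The random maps $T_s$ are independent. As in (1),
$$T_sW<u\iff\sum_{i\le n}w_i\big(u-X_{s,i}(W)\big)>q-u\ \text{ for some }n.\tag{2}$$

**Lemma 4.1** *Let $W$ be a possibly random function. On the event that $W(s)\le T_sW$ for all $s$, we almost surely have $\ell(s)\le(V^*(s)-W(s))^+$ for all $s$.*

**Proof:** Suppose that $V_\tau\ge W$ for all $\tau<t$. Then (1) gives $V_t(s)\ge Q_t(s,\pi^*(s))\ge T_sW\ge W(s)$. By induction $V_t\ge W$ for all $t$. Now apply Lemma 3.1. **Q.E.D.**

For $\theta>0$, let $\rho_\theta(X)=-\theta^{-1}\ln Ee^{-\theta X}$. This quantity is monotone in $X$, commutes with adding constants, and is at most $EX$. It decreases in $\theta$, strictly if $X$ is not constant. The next lemma is Lundberg's inequality in our notation.

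**Lemma 4.2** *Consider the harmonic rate. If $u\le1$ and $\rho_\theta(X_s(W))\ge u$ for a fixed $W$, then $\Pr[T_sW<u]\le e^{-\theta(q-1)}$.*

**Proof:** Here $w_i=1$, and $\exp\big(\theta\sum_{i\le n}(u-X_{s,i}(W))\big)$ is a supermartingale. Use (2) and Ville's inequality. **Q.E.D.**

To choose $W$, consider the value of $\rho_\theta$ on a Bernoulli variable of mean $v$:
$$\phi_\theta(v)=-\theta^{-1}\ln(1-v+ve^{-\theta}).$$
This is a convex increasing bijection of $[0,1]$. Hoeffding's lemma gives $v-\theta/8\le\phi_\theta(v)\le v$.

The function $\Delta(\theta)=\max_v(v-\phi_\theta(v))$ increases continuously and strictly from 0 to 1. For $\epsilon\in(0,1)$, define $\theta_\epsilon$ by $\Delta(\theta_\epsilon)=\epsilon$. Taking $v=1/2$ for the lower bound, we have $\theta^{-1}\ln\cosh(\theta/2)\le\Delta(\theta)\le\theta/8$. Hence
$$8\epsilon\le\theta_\epsilon=8\epsilon+O(\epsilon^3)\qquad(\epsilon\to0).$$

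**Lemma 4.3** *For every $V:S\to[0,1]$ we have $\rho_\theta(X_s(\phi_\theta\circ V))\ge\phi_\theta(EX_s(V))$.*

**Proof:** By convexity,
$$\phi_\theta(r+\gamma V(s'))\le(1-\gamma)\phi_\theta(Hr)+\gamma\phi_\theta(V(s'))\le r+\gamma\phi_\theta(V(s')).$$
Since $e^{-\theta\phi_\theta}$ is affine, $\rho_\theta(\phi_\theta(Y))=\phi_\theta(EY)$ for every random $Y\in[0,1]$. Take $Y=X_s(V)$. **Q.E.D.**

**Theorem 4.4** *For the harmonic rate,*
$$\Pr[\ell\le\epsilon]\ge\big(1-e^{-\theta_\epsilon(q-1)}\big)^m.$$
*In particular, $q\ge1+\ln(m/\delta)/(8\epsilon)$ gives $\Pr[\ell\le\epsilon]\ge1-\delta$.*

**Proof:** Take $\theta=\theta_\epsilon$ and $W=\phi_\theta\circ V^*$, so that $W\ge V^*-\epsilon$. Since $EX_s(V^*)=V^*(s)$, Lemma 4.3 gives $\rho_\theta(X_s(W))\ge W(s)$. Apply Lemma 4.2 with $u=W(s)$ independently at each state, and then Lemma 4.1. **Q.E.D.**

When the weights are square summable we can take $W=V^*$ itself.

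**Theorem 4.5** *Suppose that $K=\sum_nw_n^2<\infty$. Then*
$$\Pr[\ell=0]\ge1-me^{-2(q-1)^2/K}.$$

**Proof:** The variables $\xi_i=V^*(s)-X_{s,i}(V^*)$ are centered and lie in an interval of length 1. By Hoeffding's lemma, $\exp\sum_{i\le n}(tw_i\xi_i-t^2w_i^2/8)$ is a supermartingale. With $t=4(q-1)/K$, Ville's inequality and (2) give $\Pr[T_sV^*<V^*(s)]\le e^{-2(q-1)^2/K}$. Take a union bound and apply Lemma 4.1. **Q.E.D.**

For $\alpha_n=c/(n+c)$ we have $w_n=c(c+1)\cdots(c+n-1)/n!$, which has order $n^{c-1}$. So $K<\infty$ exactly when $c<1/2$. In that case Gauss's hypergeometric sum gives $K=\Gamma(1-2c)/\Gamma(1-c)^2-1$. For $c=1/4$ this is $0.180\ldots<2/9$, which proves the example in the introduction.

## 5 Independence of the Number of States

When $m$ is very large, some stacks will be misleading, and their errors spread through the updates. To control this we let $W$ depend on the stacks.

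Call $F:[0,1]^S\to[0,1]$ an *update map* if it is monotone and $\gamma$-Lipschitz in the sup norm. A family $(F_s)_{s\in S}$ of update maps has a unique fixed point. By iteration, this fixed point dominates every $W$ that satisfies $W(s)\le F_sW$ for all $s$.

Let $\underline W$ be the fixed point of the update maps $\min(1,T_s)$. Lemma 4.1 gives
$$\ell(s)\le(V^*(s)-\underline W(s))^+.\tag{3}$$

The next lemma shows that, although the fixed point is random, it is enough to compare maps on deterministic inputs. The proof combines Lindeberg's replacement method with pinning the value of one state, as in the absorbing MDPs of [1].

**Lemma 5.1** *Let $(F_s)$ and $(F'_s)$ be two families of independent random update maps. Suppose that $F_sW$ stochastically dominates $F'_sW$ for every $s$ and every deterministic $W$. Then each coordinate of the fixed point of $(F_s)$ stochastically dominates the same coordinate of the fixed point of $(F'_s)$.*

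**Proof:** Take the families to be independent of each other and replace one map at a time. It suffices to treat two families that differ only at $s$. Condition on the other maps.

For $u\in[0,1]$, let $W^u$ solve the fixed point equations at the other states, with $W^u(s)=u$. By monotonicity and contraction, $W^u$ is nondecreasing and 1-Lipschitz in $u$.

For an update map $F$ at $s$, the function $u\mapsto FW^u-u$ is strictly decreasing. It has a unique zero $u_F$, and the full fixed point is $W^{u_F}$. Moreover, $u_F\ge u$ if and only if $FW^u\ge u$. Since $W^u$ is now deterministic, $u_{F_s}$ stochastically dominates $u_{F'_s}$. Each coordinate of $W^u$ is monotone in $u$, so the claim follows. **Q.E.D.**

For a positive vector $\Theta=(\Theta_s)$, let $W_\Theta$ be the fixed point of the maps $W\mapsto\rho_{\Theta_s}(X_s(W))$. It is nonincreasing in $\Theta$, and $W_\Theta\le V^*$. We will compare $\underline W$ with $W_\Theta$ for a random $\Theta$.

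**Lemma 5.2** *Let $q>4$, $k\ge1$ and $\lambda=(1+\ln k)/(q-4)$. Let the $\Theta_s$ be independent, each equal to $(\ln k)/(q-3)$ plus an exponential variable of rate $q-1$. Then $EW_\Theta(s)\ge V^*(s)-\lambda/8$ for every $s$.*

**Proof:** The main step is to show that
$$Ee^{-\lambda W_\Theta(s)}\le Ee^{-\lambda X_s(W_\Theta)}.\tag{4}$$

Condition on all parameters except $\Theta_s$, and define $W^u$ as in the preceding proof. Let $u(\theta)$ be the value of $W_\Theta(s)$ when $\Theta_s=\theta$. Put
$$Z_\theta=X_s(W^{u(\theta)})-u(\theta),\qquad f_\theta(z)=\int_0^ze^{-\theta y}\,dy,$$
using one fresh sample for all $\theta$. Then $|Z_\theta|\le1$, and the fixed point equation says that $Ef_\theta(Z_\theta)=0$. Also, $Z_\theta$ is pointwise nondecreasing in $\theta$, because $u(\theta)$ is nonincreasing and $W^u$ is 1-Lipschitz.

Write $d=\theta-\lambda$. We have
$$Ef_\lambda(Z_\theta)=E\int_{Z_\lambda}^{Z_\theta}e^{dy}e^{-\theta y}dy\le e^d\,E\int_{Z_\lambda}^{Z_\theta}e^{-\theta y}dy=e^d\,E\big[f_\lambda(Z_\lambda)-f_\theta(Z_\lambda)\big].$$
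For $d\ge0$ the inequality uses $e^{dy}\le e^d$ and $Z_\theta\ge Z_\lambda$. For $d<0$ both of these relations are reversed, so the inequality still holds.

For $|y|\le1$ and either sign of $d$, we have $(1-e^{-dy})/y=\int_0^de^{-ty}dt\le de^d$. Thus for $|z|\le1$,
$$f_\lambda(z)-f_\theta(z)=\int_0^z\frac{1-e^{-dy}}{y}\,ye^{-\lambda y}dy\le de^d\int_0^zye^{-\lambda y}dy.$$
It follows that $Ef_\lambda(Z_\theta)\le Cde^{2d}$, where $C=E\int_0^{Z_\lambda}ye^{-\lambda y}dy\ge0$ does not depend on $\theta$. Multiply by $\lambda e^{-\lambda u(\theta)}$, which lies in $[\lambda e^{-\lambda},\lambda]$:
$$e^{-\lambda u(\theta)}-Ee^{-\lambda X_s(W^{u(\theta)})}\le\lambda Ce^{2d}\big(d^+-e^{-\lambda}d^-\big).$$

Now average over $\theta=\Theta_s$. Up to a positive constant, the factor $e^{2d}$ changes the exponential rate to $q-3$. Under this new law, $(q-3)d=\mathcal E-(1+\lambda)$, where $\mathcal E$ is a standard exponential. So the average of the right side is a nonnegative multiple of
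$$e^{-1-\lambda}-e^{-\lambda}\big(\lambda+e^{-1-\lambda}\big).$$
This is nonpositive, since $\lambda+e^{-1-\lambda}\ge e^{-1}$. We have proved (4).

Let $\psi=\phi_\lambda^{-1}$, that is, $\psi(x)=(1-e^{-\lambda x})/(1-e^{-\lambda})$. It is concave, and $x\le\psi(x)\le x+\lambda/8$ on $[0,1]$. As in Lemma 4.3, $\psi(r+\gamma x)\ge r+\gamma\psi(x)$. By (4), the function $J(s)=E\psi(W_\Theta(s))$ therefore satisfies $J(s)\ge E[r+\gamma J(s')]$ under $\pi^*$. Iterating gives $J\ge V^*$. Finally, $EW_\Theta\ge J-\lambda/8$. **Q.E.D.**

**Theorem 5.3** *Consider the harmonic rate with $q>4$. For every finite MDP and every state $s$,*
$$E\,\ell(s)\le\frac1{8(q-4)}.$$
*Moreover, $\Pr[\ell(s)>\epsilon]\le\delta$ if, for some $j>0$,*
$$q\ge4+\frac{1+\ln\lceil j/\delta\rceil}{8(1-e^{-j})\,\epsilon}.$$

**Proof:** Let the $\Theta_s$ be independent exponentials of rate $q-1$. Fix $W$ and $u\in[0,1]$, and let $\theta_0=\sup\{\theta:\rho_\theta(X_s(W))\ge u\}$, with $\sup\emptyset=0$. Lemma 4.2 gives
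$$\Pr[T_sW\ge u]\ge1-e^{-\theta_0(q-1)}=\Pr[\rho_{\Theta_s}(X_s(W))\ge u].$$
By Lemma 5.1 and (3), $\ell(s)$ is stochastically dominated by $V^*(s)-W_\Theta(s)$.

Take $k$ independent copies $\ell_1,\dots,\ell_k$ of $\ell(s)$. By monotonicity in $\Theta$, their maximum is dominated by $V^*(s)-W_{\bar\Theta}(s)$, where $\bar\Theta$ is the coordinatewise maximum of $k$ independent copies of $\Theta$. The coordinates of $\bar\Theta$ are independent, and each exceeds $x$ with probability at most $ke^{-(q-1)x}$. They are therefore dominated by the variables of Lemma 5.2, and
$$E\max_{i\le k}\ell_i\le\frac{1+\ln k}{8(q-4)}.$$

The case $k=1$ is the first claim. For the second, take $k=\lceil j/\delta\rceil$. If $\Pr[\ell(s)>\epsilon]>\delta$, the left side exceeds $(1-e^{-j})\epsilon$, contrary to the choice of $q$. **Q.E.D.**

The choice $j=1$ shows that $q=4+\ln(6/\delta)/(5\epsilon)$ suffices. The choice $j=\ln(1/\delta)$ gives $q=(1+o(1))\ln(1/\delta)/(8\epsilon)$ as $\delta\to0$.

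Lemma 5.1 also handles the polynomial rates.

**Theorem 5.4** *Consider a polynomial rate. Let $0<\epsilon,\delta\le1/2$ and $h=H/\epsilon^2$. There is a constant $C_\omega$, depending only on $\omega$, such that*
$$\ln q\ge C_\omega\big(h\ln(h/\delta)\big)^{(1-\omega)/\omega}$$
*implies $\Pr[\ell(s)>\epsilon]\le\delta$ for every finite MDP and every state $s$.*

**Proof:** Put $\theta=2\epsilon$, $\kappa=\epsilon/4$, $\delta'=\epsilon\delta/(2H)$ and $N=\lceil(4h\ln(64h^2/\delta'))^{1/\omega}\rceil$. Since $\ln w_N\le\ln(1/\beta_N)=O_\omega(N^{1-\omega})$, a suitable $C_\omega$ ensures that $q\ge2+w_N\ln(2/\delta')/\theta$. The weights are nondecreasing, because $w_n/w_{n-1}=n^\omega/((n+1)^\omega-1)\ge1$.

We claim that $\Pr[T_sW<u]\le\delta'$ whenever $u\le1$ and $\rho_\theta(X_s(W))\ge u+\kappa/H$. By Jensen's inequality, $\xi_i=u-X_{s,i}(W)$ satisfies $Ee^{t\xi_i}\le e^{-t\kappa/H}$ for $0\le t\le\theta$.

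Apply Ville's inequality to $\exp\big((\theta/w_N)\sum_{i\le n}w_i\xi_i\big)$ for $n\le N$. The inequality in (2) holds for some such $n$ with probability at most $e^{-\theta(q-1)/w_N}\le\delta'/2$.

For a fixed $n>N$, the exponential Markov inequality with parameter $\theta/w_n$ bounds the probability by
$$\exp\Big(-\frac\theta{w_n}\Big(q-1+\frac\kappa H\sum_{i\le n}w_i\Big)\Big)\le\exp\Big(-\frac{\theta\kappa}{H\alpha_n}\Big)\le e^{-n^\omega/(2h)}.$$
The sum over $n>N$ is at most
$$e^{-N^\omega/(4h)}\int_0^\infty e^{-\sqrt x/(4h)}dx=32h^2e^{-N^\omega/(4h)}\le\delta'/2.$$
This proves the claim.

Mark each state independently with probability $\delta'$. Set $F'_s=0$ at marked states, and $F'_sW=(\rho_\theta(X_s(W))-\kappa/H)^+$ at the others. By the claim, Lemma 5.1 applies to $\min(1,T_s)$ and $F'_s$.

Let $V'$ be the value of $\pi^*$ when rewards stop on reaching a marked state. Lemma 4.3 shows that $W=(\phi_\theta\circ V'-\kappa)^+$ satisfies $W(s)\le F'_sW$ for all $s$. So the fixed point of $(F'_s)$ is at least $V'-\theta/8-\kappa=V'-\epsilon/2$.

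Finally, $V'\le V^*$ and $E[V^*(s)-V'(s)]\le\sum_{t\ge0}\gamma^t\delta'=\epsilon\delta/2$. Markov's inequality and (3) complete the proof. **Q.E.D.**

Replacing $\delta$ by $\delta/m$ gives the same guarantee for all states simultaneously.

## 6 Lower Bounds

A greedy learner never returns to an action whose estimate has fallen below that of a safe alternative. This is the hot stove effect [3]. To use it in an MDP, we need the optimism of the successor states to wear off before the action is tested.

Fix $0<u<v<1$, $\mu\in(0,1]$, $p\in(0,1)$, and a distribution $\nu$ on states $x_1,\dots,x_k$. There are three further *slow* states $z_0,z_1,x_0$, with *levels* $0,1,u$ respectively. A slow state of level $c$ has one action, which pays $c/H$ and stays put with probability $1-p$. Otherwise $z_0$ moves to $z_1$, $z_1$ moves to $x_0$, and $x_0$ moves to a state drawn from $\nu$. Under any policy, the value of a slow state is within $pH$ of its level. The run starts at $z_0$.

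Each of $x_1,\dots,x_k$ has a parent and two actions.

- The *safe* action pays $u/H$ and moves to the parent.
- The *risky* action does the same with probability $1-\mu$. Otherwise it draws $b\in\{0,1\}$ with mean $v$, pays $b/H$ and moves to $z_b$.

In a *star*, $\mu=1$ and every parent is $x_0$. In a *chain*, $\mu=1/H$ and the parent of $x_i$ is $x_{i-1}$. The final $\nu$ will have full support, so all states communicate, as assumed in [6].

Let $Y_1,Y_2,\dots$ be $H$ times the rewards in the stack of a risky action. Define
$$Z_n=\beta_n\Big(q-u+\sum_{i\le n}w_i(Y_i-u)\Big),\qquad\chi=\Pr[\exists n:\ Z_n<0].$$

**Lemma 6.1** *For every $\zeta>0$, one can choose $p$ and a fully supported $\nu$ as follows.*

*(a) In a star, $\max_i\ell(x_i)\ge v-u-\zeta$ with probability at least $1-(1-\chi)^k-\zeta$.*

*(b) In a chain, $\ell(x_k)\ge(v-u)\frac{1-\gamma^{2k}}{1+\gamma}-\zeta$ with probability at least $\chi^k-\zeta$.*

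**Proof:** By induction on time, the estimates of $x_0$ and of all safe actions stay strictly above $u$. A risky action whose estimate is at most $u$ is therefore never performed again.

Let $E_i$ be the event that $Z_n\le-\eta$ for some $n$ in the risky stack of $x_i$. These events are independent. Choose $\eta>0$ so that their probability is as close to $\chi$ as needed. By (1) we have:

$(*)$ If $E_i$ holds and the $n$th risky target at $x_i$ is at most $Y_n+\eta$ for every $n$, then that action is performed finitely often.

*Slow states.* For a slow state, let $D_n$ be its estimate after $n$ updates minus its level. Let $I_n$ indicate that its $n$th sample is an exit. Then $D_n\le(1-\alpha_n/H)D_{n-1}+q\alpha_nI_n$. Unrolling this and summing by parts gives
$$D_n\le q\prod_{i\le n}(1-\alpha_i/H)+qHp+2q\sup_j\Big|\sum_{i\le j}\alpha_i(I_i-p)\Big|.$$

Let $G$ be the event that, at all three slow states, the right side is at most $\eta$ from the first exit onward. As $p\to0$, the index of the first exit tends to infinity in probability. The supremum tends to zero in probability, by Kolmogorov's inequality. Hence $\Pr[G]\to1$. The event $G$ depends only on the exit indicators, and not on $\nu$. Fix a sufficiently small $p$.

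The run leaves all three slow states before it reaches any of $x_1,\dots,x_k$. On $G$, their estimates from then on exceed their levels by at most $\eta$.

*The star.* Take $\nu$ uniform. Every $x_i$ is almost surely visited infinitely often. On $G\cap E_i$, statement $(*)$ applies, so by Lemma 3.1 the policy $\pi_t$ is eventually safe at $x_i$. Its value there is at most $u+pH$, while $V^*(x_i)\ge v-pH$. This proves (a).

*The chain.* Call the run *$i$-settled* if it has left $x_0$ and, at each of $x_1,\dots,x_i$, the risky estimate is at most $u$ and the safe estimate is at most $u+\eta$. On $G$ this property persists, since the safe targets at these states remain at most $u+\eta$.

Suppose that $\nu$ has support $\{x_1,\dots,x_i\}$, that $G\cap E_i$ holds, and that the run is $(i-1)$-settled when it first visits $x_i$. Then $(*)$ applies at $x_i$, so all risky actions are performed finitely often. Almost surely $S_\infty=\{x_0,\dots,x_i\}$, and $\pi_t$ is eventually safe there, with value $u$. Lemma 3.1 gives $V_t(x_i)\to u$. So the run becomes $i$-settled.

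Fix $\zeta'>0$. We construct $\nu_i$ with support $\{x_1,\dots,x_i\}$ such that, on $G\cap E_1\cap\dots\cap E_i$, the run becomes $i$-settled outside an event of probability $2(i-1)\zeta'$. For $i=1$ this is the preceding paragraph.

Given $\nu_{i-1}$, choose an integer $t_0$ such that the probability of first becoming $(i-1)$-settled at a finite time after $t_0$ is at most $\zeta'$. Obtain $\nu_i$ by redirecting each exit from $x_0$ to $x_i$, independently with probability $\zeta'/t_0$. Keep all other samples unchanged. With probability at least $1-\zeta'$, the two runs agree up to time $t_0$ and do not visit $x_i$ by then. The preceding paragraph completes the induction.

Take $\nu=\nu_k$ with $\zeta'$ small. In a $k$-settled run, $V^{\pi_t}(x_k)=u$. Always playing the risky action earns at least
$$u+\mu(v-u)\sum_{j<k}\big(\gamma(1-\mu)\big)^j-pH.$$
Substituting $\mu=1-\gamma$ proves (b). **Q.E.D.**

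It remains to estimate $\chi$. We start with the harmonic rate.

**Theorem 6.2** *Consider the harmonic rate and any $\gamma$, $q\ge1$ and $\epsilon\in(0,1)$. Over stars with $k+3$ states,*
$$\sup\,\Pr\big[\max_{1\le i\le k}\ell(x_i)>\epsilon\big]\ge1-\big(1-e^{-\theta_\epsilon q}\big)^k.$$

**Proof:** Take $\theta>\theta_\epsilon$. Let $v$ attain $\Delta(\theta)$ and put $u=\phi_\theta(v)$, so that $v-u>\epsilon$.

The walk $M_n=\sum_{i\le n}(u-Y_i)$ has negative drift, and $e^{\theta M_n}$ is a martingale. We have $Z_n<0$ exactly when $M_n>q-u$. Stop at the first such time. Upward steps have size $u$, so the stopped martingale is bounded by $e^{\theta q}$. If it is never stopped, it tends to zero. Bounded convergence gives $1\le\chi e^{\theta q}$.

Apply Lemma 6.1(a), and let $\zeta\to0$ and $\theta\downarrow\theta_\epsilon$. **Q.E.D.**

Let $q_m$ be the infimum of the initial values that guarantee $\Pr[\ell>\epsilon]\le\delta$ in all $m$-state MDPs. Let $q^\circ$ be the infimum of those that guarantee $\Pr[\ell(s)>\epsilon]\le\delta$ for each state of every finite MDP. Put $L_m=-\ln\big(1-(1-\delta)^{1/m}\big)$, so that $L_m=\ln(m/\delta)+O(\delta)$ for $\delta\le1/2$. Theorems 4.4, 5.3 and 6.2 give the following.

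**Corollary 6.3** *For the harmonic rate and $m\ge4$,*
$$\frac{L_{m-3}}{\theta_\epsilon}\le q_m\le1+\frac{L_m}{\theta_\epsilon}.$$
*As $\epsilon,\delta\to0$, uniformly in $\gamma$ and $m\ge4$,*
$$q_m=(1+o(1))\frac{\ln(m/\delta)}{8\epsilon},\qquad q^\circ=(1+o(1))\frac{\ln(1/\delta)}{8\epsilon}.$$

The last two results use a standard fact about independent fair signs $\sigma_i$. The sum $R=\sum a_i\sigma_i$ is symmetric and satisfies $ER^4\le3(ER^2)^2$. The Paley–Zygmund inequality therefore gives
$$\Pr\Big[R\le-\tfrac12\big(\textstyle\sum a_i^2\big)^{1/2}\Big]\ge\tfrac3{32}>\tfrac1{11}.\tag{5}$$

**Theorem 6.4** *Suppose that $\sum_nw_n^2=\infty$. For every $\gamma$, $q\ge1$ and $\zeta>0$, some four-state star has $\Pr[\ell>0]\ge1-\zeta$.*

**Proof:** Take $v=1/2$ and $M_n=\sum_{i\le n}w_i(Y_i-1/2)$. By (5), for each $n$ we have $M_n\le-\frac14(\sum_{i\le n}w_i^2)^{1/2}$ with probability at least $3/32$. So this happens infinitely often with positive probability. Kolmogorov's zero-one law then gives $\inf_nM_n=-\infty$ almost surely.

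If $M_n<-q$, then $Z_n<0$ for all $u$ sufficiently close to $1/2$. Thus $\chi\to1$ as $u\uparrow1/2$. Apply Lemma 6.1(a) with $k=1$. **Q.E.D.**

**Theorem 6.5** *Consider a polynomial rate. There are $c_\omega,\epsilon_\omega>0$ such that the following holds for every $\gamma$ and $\epsilon\le\epsilon_\omega$, with $h=H/\epsilon^2$. If*
$$\ln q\le c_\omega(h\ln h)^{(1-\omega)/\omega},$$
*then some chain with $k=\lceil H\rceil$ has $\Pr[\ell(x_k)>\epsilon]\ge3/4$.*

**Proof:** Take $v=1/2$ and $u=1/2-3\epsilon$. The loss in Lemma 6.1(b) is at least $\frac32(1-e^{-2})\epsilon-\zeta$, which exceeds $\epsilon$ for small $\zeta$. Since $k\le2h$, it suffices to prove that $1-\chi=o(1/h)$. Throughout, $\epsilon_\omega$ is sufficiently small, and so $h$ is sufficiently large.

Write $Y_i-u=I_i(3\epsilon+\sigma_i/2)$, with independent indicators $I_i$ of mean $\mu=1/H$ and independent fair signs $\sigma_i$. Set
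$$g=\Big\lfloor\frac{1-\omega}5\ln h\Big\rfloor,\qquad N=\big\lfloor(10^{-6}hg)^{1/\omega}\big\rfloor,\qquad B=N^\omega.$$
Then $B\ge h$ and $\mu B\ge16g$. We have $\ln(1/\beta_{N-1})\ge(N-1)/B$. So a suitable $c_\omega$ gives $q\beta_{N-1}\le1$, and hence $Z_n\le2$ for $n\ge N-1$.

For $N\le i<2N$ we have $1/(2B)\le\alpha_i\le1/B$. Cut these indices into blocks of length $\lceil2B\ln h\rceil$. Since $N/B\ge h^{(1-\omega)/\omega}$, there are at least $h^{1-\omega}$ complete blocks. At the last index $n$ of a block,
$$Z_n\le\frac2h+\sum_{i\in\text{block}}a_iI_i(3\epsilon+\sigma_i/2),\qquad a_i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j).$$
The $a_i$ sum to at most 1. Each of the last $\lceil B\rceil$ of them is at least $(1-1/B)^B/(2B)\ge1/(8B)$.

By the Markov and Chebyshev inequalities, with probability at least $1/2$ we have both $\sum a_iI_i\le4\mu$ and $I_i=1$ for at least $\mu B/2$ of the last $\lceil B\rceil$ indices. Condition on such indicators. Split the block into $g$ groups, each containing at least $\mu B/(4g)$ of those active indices.

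Apply (5) to each group. With probability at least $11^{-g}\ge h^{-(1-\omega)/2}$,
$$\sum a_iI_i\sigma_i\le-\frac g{16B}\sqrt{\frac{\mu B}{4g}}=-\frac1{32}\sqrt{\frac{g\mu}B}\le-30\mu\epsilon.$$
In that case $Z_n\le2\mu\epsilon^2+12\mu\epsilon-15\mu\epsilon<0$.

This event depends only on the samples in its block, so different blocks are independent. Therefore $1-\chi\le\exp(-\frac12h^{(1-\omega)/2})=o(1/h)$. **Q.E.D.**

At a given state, Theorems 5.4 and 6.5 determine the least sufficient $\ln q$ up to a factor depending only on $\omega$, for $1/h\le\delta\le1/2$. For all states simultaneously, they match when $\delta\le1/2$, $m\ge\lceil H\rceil+3$ and $m/\delta$ is polynomial in $h$. For polynomial rates outside these ranges, the exact dependence on $m$ and $\delta$ remains open.

## References

[1] A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In *COLT*, 2020.

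[2] M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.

[3] J. Denrell and J. G. March. Adaptation as information restriction: the hot stove effect. *Organization Science*, 12(5), 2001.

[4] P. Billingsley. *Probability and Measure*. Wiley, third edition, 1995.

[5] K. Dong, Y. Wang, X. Chen, and L. Wang. Q-learning with UCB exploration is sample efficient for infinite-horizon MDP. arXiv:1901.09311, 2019.

[6] E. Even-Dar and Y. Mansour. Convergence of optimistic and incremental Q-learning. In *NIPS*, 2001.

[7] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In *NeurIPS*, 2018.

[8] H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. In *ICLR*, 2025.

[9] R. Singh, S. Chandak, E. Moulines, V. S. Borkar, and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274, 2026.

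[10] A. L. Strehl, L. Li, E. Wiewiora, J. Langford, and M. L. Littman. PAC model-free reinforcement learning. In *ICML*, 2006.

[11] I. Szita and A. Lőrincz. The many faces of optimism: a unifying approach. In *ICML*, 2008. Extended version: arXiv:0810.3451.

[12] J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

[13] C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.

[14] K. Zhou, M. L. Li, and K. Wang. The greedy advantage in finite-horizon bandits. arXiv:2607.29375, 2026.
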